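\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sc}{\mathbb{S}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Vol}{\operatorname{Vol}}

\title{Water-filling LoRA: The Minimax Error of Low-precision Quantization with Low-rank Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantized weight matrix is often stored together with a correction of rank $r$. Zhang and Saab proved that the layer-wise reconstruction error of this representation can be bounded by the spectral tail $\|X-X_r\|_F^2$ of the calibration matrix, and that the bound is near-optimal when the tail is flat. We show that in general it is too large by an unbounded factor, and we identify the correct quantity. With $b$ bits per weight, it is the tail that remains after about $rb$ further bits are distributed over it by reverse water-filling. We prove upper and lower bounds of this form for every spectrum, with or without a norm constraint on the correction. In the worst case over singular vectors, they agree up to an absolute constant number of bits per weight whenever the layer has at least about $rb$ output channels. The upper bound comes from designing the error feedback and the left low-rank factor together. A polynomial-time version, valid for alphabets of size at least $C\sqrt{\log N}$ in input dimension $N$, gives up only $O(r\log\log(16r))$ of the further bits.
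\end{abstract}

\section{Introduction}\label{sec:intro}

Post-training quantization replaces the weights of a trained network by elements of a small grid. Part of the accuracy lost in this way can be recovered by adding a low-rank matrix to each quantized layer. The GPTQ-intrinsic LoRA algorithm of Zhang and Saab \cite{ZS} uses a correction of rank $r$ to absorb the rounding error along the $r$ leading singular directions of the calibration data. Its error is governed by the remaining singular values.

This leaves a resource unused. The quantized matrix still spends $b$ bits on every coordinate, although $r$ directions no longer need any. About $rb$ bits per channel are therefore idle, which suggests the following question:
\begin{quote}\itshape
Can these bits be moved to the directions where they reduce the error most, without changing the grid or the storage format, and is that the best one can do?
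\end{quote}
We show that the answer to both parts is yes, up to a constant number of bits per weight.

\textbf{Notation.} The weight matrix is $W\in\R^{N\times N'}$ and its columns are called channels. The calibration matrix $X\in\R^{m\times N}$ satisfies $X^\top X=V\diag(\sigma_i^2)V^\top$, with $V$ orthogonal and $\sigma_1\ge\dots\ge\sigma_N\ge0$. We fix $1\le r<N$ with $\sigma_{r+1}>0$, split $V=[V_r\ V_{>r}]$, and write $\|X-X_r\|_F^2=\sum_{i>r}\sigma_i^2$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_\infty$ the largest modulus of an entry, and $Z^\dagger$ the pseudoinverse. We read $\tau/0$ as $+\infty$. The \emph{$j$-th pivot} of a matrix is the distance from its $j$-th row to the span of the preceding rows. A matrix with independent rows has an LQ factorization $\Psi\Omega$, where $\Omega$ has orthonormal rows and $\Psi$ is lower triangular with the pivots on its diagonal.

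\textbf{Layer-wise reconstruction.} For an integer $B\ge1$ and $\rho\in(0,\infty]$, the admissible representations are
\[
\Sc=\Big\{\delta Q+\Lambda:\ \delta>0,\ Q\in\{-B,\dots,B\}^{N\times N'},\ \rank\Lambda\le r,\ \|\Lambda\|_F\le\rho\sqrt{NN'}\Big\}.
\]
We study
\[
\D(X)=\sup_{\|W\|_\infty\le1}\ \inf_{M\in\Sc}\|X(W-M)\|_F^2,
\qquad
\D^\star(\sigma)=\sup\{\D(X):X\text{ has singular values }\sigma\}.
\]
Thus $\D^\star(\sigma)$ is the best guarantee that depends on $X$ only through its spectrum. After division by $\sqrt{NN'}$, the set $\Sc$ is the class used in \cite{ZS}, and the non-spiky targets of that paper lie between our cube and $\sqrt3$ times it. The norm budget enters through
\[
\theta=\min\{1,\rho\sqrt{N/r}\},\qquad \kappa=\theta B.
\]
We assume $\kappa\ge1$ throughout. This covers all $\rho\ge1/B$, and so both scales $\rho\asymp1/B$ and $\rho\asymp1$ considered in \cite{ZS}.

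\textbf{The water-filled tail.} For $K\ge1$, let $\tau(K)$ be the unique solution in $(0,\sigma_{r+1}]$ of the first equation below, and define $\Phi(K)$ by the second:
\begin{equation}\label{eq:Phi}
\prod_{i>r}\max\Big\{1,\frac{\sigma_i}{\tau(K)}\Big\}=K^r,
\qquad
\Phi(K)=\sum_{i>r}\min\{\sigma_i,\tau(K)\}^2 .
\end{equation}
For $K<1$ put $\Phi(K)=\Phi(1)$. The function $\Phi$ is nonincreasing and $\Phi(1)=\|X-X_r\|_F^2$. In the language of reverse water-filling, $\Phi(K)$ for $K\ge1$ is the minimum of $\sum_{i>r}4^{-b_i}\sigma_i^2$ over $b_i\ge0$ with $\sum b_i=r\log_2K$.

\subsection{Contributions and Roadmap}

Our main result, Theorem~\ref{thm:main}, states that for $N'\ge(r+1)\log_2(4B)$ and every spectrum,
\begin{equation}\label{eq:main}
c\,\frac{N'}{B^2}\,\Phi(C\kappa)\ \le\ \D^\star(\sigma)\ \le\ C\,\frac{N'}{B^2}\,\Phi(c\kappa),
\end{equation}
with absolute constants $c,C>0$. The upper bound of \cite{ZS} is of order $N'B^{-2}\Phi(1)$.

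\begin{itemize}
\item \textbf{Lower bounds.} Theorem~\ref{thm:lower} proves the left inequality in \eqref{eq:main}. For diagonal $X^\top X$ it holds for all but an exponentially small fraction of weight matrices.

\item \textbf{Water-filling LoRA.} Section~\ref{sec:construction} constructs a feedback matrix and a left factor from $X$ alone. The main ingredient is a triangular factorization with a dimension-free norm bound, Proposition~\ref{prop:design}.

\item \textbf{Upper bounds.} Theorem~\ref{thm:upper} proves the right inequality in \eqref{eq:main} for every $X$, $B$ and $N'$. It also gives a polynomial-time algorithm in which $\kappa$ is divided by $O(\sqrt{\log(16r)})$. Proposition~\ref{prop:simple} gives a smaller gain with no loss in the constant $1/4$ of \cite{ZS}.

\item \textbf{Optimality and size of the gain.} Section~\ref{sec:optimal} shows that the gain can amount to doubling the bit-width, and that for power-law spectra it amounts to multiplying the rank by the bit-width. The left factor $V_r$ cannot achieve this. For flat tails, and at high precision, we determine $\D(X)$ up to a constant factor for each individual $X$.
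\end{itemize}

\section{Related Work}

\textbf{Quantization with low-rank compensation.} The closest work is \cite{ZS}. Running GPTQ \cite{GPTQ} on an augmented Hessian with left factor $L=V_r$, its authors obtain the error bound $\frac14\delta^2N'(\|X-X_r\|_F^2+(N+r)\lambda)$ on the infinite grid $\delta\Z$, where $\lambda$ is a regularization parameter. They pass to a finite alphabet when $B\gtrsim\sqrt{\log(NN')}$. Their lower bound depends on $X$ through $\sigma_N$, and they compare the two when $\sigma_{r+1}\lesssim\sigma_N$ and $r\ll N$. Methods such as CALDERA \cite{CALDERA} and LoRaQ \cite{LoRaQ} couple the two components by iterative optimization.

Saab, Zhang and Zhang \cite{SZZ} later removed the norm constraint from the lower bound and treated several other formats. For each admissible $\ell\le\rank X$, their bound on the unsquared error is a spectral factor times $(2B+1)^{-NN'/((\ell-r)(N'-r)-1)}$. They ask whether algorithms can depend more sharply on the spectrum and match lower bounds. We answer this for additive corrections in the sense of \eqref{eq:main}, which takes a new lower bound as well as a new algorithm. Their bounds hold for all singular vectors and do not need our condition on $N'$, so ours do not subsume them.

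\textbf{Water-filling and noise shaping.} WaterSIC \cite{WaterSIC} approaches the Gaussian rate-distortion limit using coordinate-dependent grids and entropy coding. We keep one grid and a fixed number of bits per entry. The description of GPTQ as linear error feedback is due to \cite{QuIP}, and \cite{Keung} treats the feedback coefficients as design variables. The idea of pairing an amplifying feedback with a matched linear reconstruction comes from the beta duals of Chou and G\"unt\"urk \cite{CG}.

\textbf{Tools.} Lemma~\ref{lem:tube} uses a Vitushkin-type slicing argument \cite{YC}. Lemma~\ref{lem:horn} is a case of Horn's theorem \cite{Horn}, and Lemma~\ref{lem:gmd} is a perturbed form of the geometric mean decomposition \cite{GMD}. Greedy deletion of rows is standard in subset selection \cite{AB}. Lemma~\ref{lem:komlos} adapts the proof by Karingula and Lovett \cite{KL} of the Koml\'os conjecture, which was first proved by Guo, Fang and Lu \cite{GFL}. We prove all four lemmas in Appendix~\ref{sec:proofs}.

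\section{Information Theoretic Lower Bounds}\label{sec:lower}

For a fixed integer matrix, the representable matrices lie in a semialgebraic set of low dimension. We need the volume of a neighborhood of this set whose thickness varies from row to row. The proof is deferred to Appendix~\ref{sec:proofs}.

\begin{lemma}\label{lem:tube}
Let $t>r$, $N'\ge r+2$, $d=tN'$, $A\in\R^{t\times N'}$ and $0<\epsilon_1\le\dots\le\epsilon_t\le1$. Put $\|E\|_\epsilon^2=\sum_{i,j}E_{ij}^2/\epsilon_i^2$ and $\mathcal V=\{\delta A+\Lambda:\delta\in\R,\ \rank\Lambda\le r\}$. For every Frobenius ball $\mathbb B\subset\R^{t\times N'}$ of radius $\sqrt d$,
\[
\Vol\{Y\in\mathbb B:\ \|Y-M\|_\epsilon^2\le d\text{ for some }M\in\mathcal V\}\le2000^d\prod_{i=r+1}^t\epsilon_i^{\,N'-r-1}.
\]
\end{lemma}

\begin{theorem}[Water-filling Lower Bound]\label{thm:lower}
Assume $N'\ge(r+1)\log_2(4B)$, put $C_1=10^{10}$, and draw $W$ uniformly from $[-1,1]^{N\times N'}$. Each of the following holds with probability at least $1-2^{1-N'}$.
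\begin{enumerate}
\item[(a)] If $X^\top X$ is diagonal, then
$\displaystyle\inf_{M\in\Sc}\|X(W-M)\|_F^2\ge\frac{N'}{(C_1B)^2}\,\Phi(C_1\kappa)$.
\item[(b)] For arbitrary $X$,
$\displaystyle\inf_{M\in\Sc}\|X(W-M)\|_F^2\ge\frac{NN'}{(C_1B)^2}\min\{\sigma_N,\tau(C_1\kappa)\}^2$.
\end{enumerate}
\end{theorem}

\begin{remark}
In the diagonal case, the error in the leading $t$ directions involves only $t$ rows of $Q$. We can therefore count $(2B+1)^{tN'}$ integer matrices instead of $(2B+1)^{NN'}$. Doing so for all large $t$ at once, on the same $W$, is what produces the whole sum $\Phi$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $K=C_1\kappa$ and $\tau=\tau(K)$. In (a), permute coordinates so that $V=I$, and let $r<t\le N$. In (b), let $t=N$. In both cases the first $t$ rows of $V^\top W$ form a matrix $Y$ with density at most $2^{-d}$ and $\|Y\|_F\le\sqrt d$, where $d=tN'$. Suppose
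\begin{equation}\label{eq:eps}
0<\epsilon_1\le\dots\le\epsilon_t\le1,\qquad\prod_{i=r+1}^t\epsilon_i\le K^{-t}.
\end{equation}
Let $x_i(M)$ be the squared norm of row $i$ of $V^\top(W-M)$, divided by $\epsilon_i^2$. We claim that
\begin{equation}\label{eq:claim}
\mathbb P\Big(\sum_{i\le t}x_i(M)\le\theta^2d\ \text{ for some }M\in\Sc\Big)\le2^{-d}.
\end{equation}

Fix $Q$, and let $A$ consist of the first $t$ rows of $V^\top Q$. In both cases there are at most $(3B)^d$ possible matrices $A$. Suppose the event occurs with this $A$. If $\theta<1$, then $\|\Lambda\|_F\le\theta\sqrt{rN'}\le\theta\sqrt d$, and since $\epsilon_i\le1$ we get $\|Y-\delta A\|_F\le2\theta\sqrt d$. So $Y$ is within $2\theta\sqrt d$ of its projection onto $\R A$, and this projection has norm at most $\sqrt d$. Hence $Y$ lies in one of $\lceil1/\theta\rceil\le B$ balls of radius $3\theta\sqrt d$ that depend only on $A$. If $\theta=1$, one such ball suffices.

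The set $\mathcal V$ is invariant under scaling, so Lemma~\ref{lem:tube} applies to $Y/(3\theta)$. Put $\nu=(r+1)/N'$. Using $B\le2^d$, the probability in \eqref{eq:claim} is at most
\[
(3B)^d\cdot2^{-d}\cdot B\,(6000\,\theta)^dK^{-(1-\nu)d}\le\big(18000\,\kappa K^{\nu-1}\big)^d .
\]
The assumption on $N'$ gives $\nu\le1/2$ and $\kappa^\nu\le B^\nu\le2$. Thus $K^{1-\nu}\ge10^5\kappa/2$, and \eqref{eq:claim} follows.

For (a), take $\epsilon_i=K^{-1}\min\{1,\tau/\sigma_i\}$ and $k=\max\{i:\sigma_i\ge\tau\}>r$. By \eqref{eq:Phi}, condition \eqref{eq:eps} holds for every $t\ge k$. Outside an event of probability $\sum_t2^{-tN'}\le2^{1-N'}$, we therefore have $\sum_{i\le t}x_i(M)>\theta^2tN'$ for all $M\in\Sc$ and all $k\le t\le N$. The numbers $a_i=\sigma_i^2\epsilon_i^2=K^{-2}\min\{\sigma_i,\tau\}^2$ are nonincreasing, and constant for $i\le k$. With $a_{N+1}=0$, summation by parts gives
\[
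\|X(W-M)\|_F^2=\sum_{t=k}^N(a_t-a_{t+1})\sum_{i\le t}x_i(M)\ge\theta^2N'\sum_{i=1}^Na_i\ge\frac{\theta^2N'}{K^2}\Phi(K).
\]
Since $\theta/K=1/(C_1B)$, this is (a).

For (b), we may assume $\tau'=\min\{\sigma_N,\tau\}>0$. Take $\epsilon_i=\tau'/(K\sigma_i)$. These numbers are nondecreasing and no larger than those used in (a), so \eqref{eq:eps} holds with $t=N$. Now $\|X(W-M)\|_F^2=(\tau'/K)^2\sum_ix_i(M)$, and \eqref{eq:claim} finishes the proof.
\end{proof}

\section{Water-filling LoRA}

We first recall error feedback and explain how it determines a low-rank correction. We then design the feedback, bound the resulting error, and compare with Section~\ref{sec:lower}.

\subsection{An Introduction to Error Feedback}

Let $T\in\R^{N\times N}$ be unit lower triangular and let $w$ be a channel. For $j=1,\dots,N$, round
\begin{equation}\label{eq:feedback}
y_j=w_j/\delta-\sum_{i<j}T_{ji}\eta_i
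\end{equation}
to an integer $q_j$ and set $\eta_j=y_j-q_j$. Then $w-\delta q=\delta T\eta$. GPTQ is the case in which $T$ is the normalized Cholesky factor of the inverse Hessian. With unbiased stochastic rounding to $\lfloor y_j\rfloor$ or $\lceil y_j\rceil$, each $\eta_j$, given the past, has mean zero and lies in an interval of length one. Orthogonality of martingale differences and the Azuma--Hoeffding inequality give, for fixed $A$ and $a\ne0$,
\begin{equation}\label{eq:moments}
\E\|A\eta\|^2\le\tfrac14\|A\|_F^2,\qquad
\mathbb P(|\langle a,\eta\rangle|>u)\le2e^{-2u^2/\|a\|^2}.
\end{equation}

\paragraph{An example.} Take $N=2$, $r=1$, $\delta=1$ and $T_{21}=K$. Then
\[
w-q=\begin{pmatrix}\eta_1\\K\eta_1+\eta_2\end{pmatrix}
=\begin{pmatrix}1/K\\1\end{pmatrix}(K\eta_1+\eta_2)-\begin{pmatrix}\eta_2/K\\0\end{pmatrix}.
\]
The left factor $(0,1)^\top$ leaves the error $\eta_1$. The tilted factor $(1/K,1)^\top$ leaves only $\eta_2/K$. The price is about $K$ additional grid levels for $q_2$. The next lemma is the general form of this identity.

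\begin{lemma}\label{lem:split}
Let $F\in\R^{N\times(N-r)}$ have full column rank and put $Z=T^{-1}F$. Let the columns of $U\in\R^{N\times r}$ be an orthonormal basis of $\operatorname{col}(Z)^\perp$. Set $L=TU$ and $\rr=\delta U^\top\eta$. Then $T=FZ^\dagger+LU^\top$, and $w-\delta q=\delta T\eta$ implies
\[
w-\delta q-L\rr=\delta FZ^\dagger\eta .
\]
\end{lemma}
\begin{proof}
Multiply $I=ZZ^\dagger+UU^\top$ on the left by $T$.
\end{proof}

We therefore want $XF$ to be small and $Z^\dagger$ to be bounded, with $\|T\|$ small enough that $q$ stays in the alphabet.

\subsection{The Water-filling LoRA Construction}\label{sec:construction}

\paragraph{Selecting $F$.} Given $K\ge1$ and $\tau=\tau(K)$, set
\begin{equation}\label{eq:F}
F=V_{>r}\,\diag\big(\min\{1,2\tau/\sigma_i\}\big)_{i>r}.
\end{equation}
Then $\|F\|\le1$, the columns of $XF$ are orthogonal, and $\|XF\|_F^2\le4\Phi(K)$. Let $h$ be the number of $i>r$ with $\sigma_i>2\tau$. Exactly $h$ singular values of $F$ are below one, and \eqref{eq:Phi} gives $\det(F^\top F)^{1/2}\ge2^hK^{-r}$.

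\paragraph{Selecting $T$.} This determinant bound is all that is needed. Individual singular values of $F$ may be exponentially small in $r$, and its singular vectors are arbitrary.

\begin{proposition}[Bounded Triangular Factorization]\label{prop:design}
Let $K\ge1$ and let $F\in\R^{N\times(N-r)}$ satisfy $\|F\|\le1$. Suppose $F$ has $h$ singular values below one and $\det(F^\top F)^{1/2}\ge2^hK^{-r}$. After a permutation of the rows of $F$, there is a unit lower triangular $T$ with
\[
\|T\|\le21K,\qquad\sigma_{\min}(T^{-1}F)\ge1/\sqrt2 .
\]
The permutation and $T$ can be computed in polynomial time.
\end{proposition}

Running times refer to exact real arithmetic, with roots and singular value decompositions as primitives. The proof uses two lemmas, proved constructively in Appendix~\ref{sec:proofs}. The first lets us concentrate the small singular values in $r$ directions. The second lets us repair those directions with the $r$ spare rows.

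\begin{lemma}\label{lem:horn}
Let $d_1,\dots,d_n\in[1,K]$ satisfy $\prod d_j\le K^s$ for an integer $s\ge0$. There is a lower triangular $\Theta$ with diagonal $(d_j)$ whose singular values lie in $[1,K]$, with at most $s$ of them above one.
\end{lemma}

\begin{lemma}\label{lem:gmd}
Let $A,\Gamma\in\R^{r\times r}$ satisfy $\|A\|\le1$ and $|\det\Gamma|\ge3^r$. There is an orthogonal $O$ such that all pivots of $A+O\Gamma$ are at least one.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
Put $n=N-r$ and $k=r+h$. We divide the rows into groups $I_1,\dots,I_4$, some possibly empty, and write $F_I$ for the submatrix of rows in $I$.

\emph{Step 1: rows with large pivots.} While the number $\mu$ of unselected rows exceeds $2k$, append to $I_1$ the unselected row farthest from the span of $I_1$. Let $E\subset\R^n$ be the orthogonal complement of that span. Inductively the selected rows are independent, so $\dim E=\mu-r$. The squared distances of the unselected rows sum to $\operatorname{tr}(P_EF^\top F)\ge\mu-r-h\ge\mu/2$, where $P_E$ is the projection onto $E$. Hence every pivot in $I_1$ is at least $1/\sqrt2$. We stop with $\mu=\min\{N,2k\}$.

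\emph{Step 2: the spare rows.} Project the remaining rows onto $E$. In an orthonormal basis of $E$ they form $F'\in\R^{\mu\times(\mu-r)}$. The matrix $F'^\top F'$ is the compression of $F^\top F\preceq I$ to $E$, so interlacing gives $\det(F'^\top F')\ge\det(F^\top F)$.

Delete $r$ rows of $F'$ one at a time and place them in $I_4$. Deleting a row multiplies the Gram determinant by one minus its leverage score. When $\mu-r+j$ rows remain, these factors sum to $j$, so we can choose one that is at least $j/(\mu-r+j)$. The square matrix $F''$ that is left satisfies
\[
|\det F''|\ge\binom{\mu}{r}^{-1/2}2^hK^{-r}\ge2^{h-k}K^{-r}=(2K)^{-r}.
\]

\emph{Step 3: deferring very small pivots.} Scan the rows of $F''$. Append a row to $I_2$ if its distance from the span of the rows already in $I_2$ is at least $1/(2K)$, and to $I_3$ otherwise. Put $s=|I_3|$, order the rows of $F$ as $I_1,I_2,I_3,I_4$, and let $p_j\le1$ be the pivots. Then $p_j\ge1/(2K)$ on $I_2$, $p_j<1/(2K)$ on $I_3$, and $\prod_{I_2\cup I_3}p_j=|\det F''|$. Consequently
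\[
1\ge\prod_{j\in I_2}p_j\ge(2K)^{-(r-s)},\qquad\text{and so }s\le r.
\]

\emph{Step 4: concentrating the small singular values.} Let $F_{I_1\cup I_2}=\Psi\Omega$ be the LQ factorization, so $\|\Psi\|\le1$. Apply Lemma~\ref{lem:horn} to $(1/p_j)_{j\in I_2}$, with $2K$ and $r-s$ in place of $K$ and $s$. Define the $n\times n$ matrices
\[
T_1=\big(\Psi(I\oplus\Theta)\big)\oplus I,\qquad
Z_1=T_1^{-1}F_{I_1\cup I_2\cup I_3}=\begin{pmatrix}(I\oplus\Theta^{-1})\Omega\\F_{I_3}\end{pmatrix}.
\]
The matrix $T_1$ is lower triangular and $\|T_1\|\le2K$. Its diagonal is $p_j$ on $I_1$ and one elsewhere, so $|\det Z_1|=|\det F''|$.

We have $Z_1^\top Z_1=G+F_{I_3}^\top F_{I_3}$, where $0\preceq G\preceq I$ has the eigenvalue one with multiplicity at least $(n-s)-(r-s)=n-r$. Thus $Z_1$ has $\ell\le r$ singular values $\gamma_1,\dots,\gamma_\ell$ below one. It has at most $s$ above one, and none above $\sqrt2$. It follows that
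\[
\gamma_1\cdots\gamma_\ell\ge2^{-s/2}(2K)^{-r}\ge(3K)^{-r}.
\]

\emph{Step 5: repairing them.} Split the singular value decomposition as $Z_1=U_1S_1P_1^\top+U_2S_2P_2^\top$, with $S_1=\diag(\gamma_i)$ and $S_2\succeq I$. Apply Lemma~\ref{lem:gmd} to the $r\times r$ matrices $A=[F_{I_4}P_1\ \ 0]$ and $\Gamma=9K(S_1\oplus I)$. In the LQ factorization $A+O\Gamma=T_2\Omega'$, the diagonal of $T_2$ is at least one, $\Omega'$ is orthogonal, and $\|T_2\|\le10K$. Keeping the first $\ell$ columns $O_\ell$ and $\Omega'_\ell$ gives
\begin{equation}\label{eq:repair}
F_{I_4}P_1+9K\,O_\ell S_1=T_2\Omega'_\ell .
\end{equation}
Set
\[
Z_2=\Omega'_\ell P_1^\top,\qquad T_3=F_{I_4}P_2S_2^{-1}U_2^\top-9K\,O_\ell U_1^\top .
\]
Then $\|T_3\|\le10K$, and \eqref{eq:repair} gives $T_3Z_1+T_2Z_2=F_{I_4}(P_2P_2^\top+P_1P_1^\top)=F_{I_4}$. Therefore
\[
F=\widetilde T\widetilde Z,\qquad
\widetilde T=\begin{pmatrix}T_1&0\\T_3&T_2\end{pmatrix},\qquad
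\widetilde Z=\begin{pmatrix}Z_1\\Z_2\end{pmatrix},\qquad
\widetilde Z^\top\widetilde Z=Z_1^\top Z_1+P_1P_1^\top\succeq I .
\]
Here $\|\widetilde T\|^2\le(4+100+100)K^2$, and the diagonal part $\Delta$ of $\widetilde T$ satisfies $\Delta\succeq I/\sqrt2$. The matrix $T=\widetilde T\Delta^{-1}$ is unit lower triangular, $\|T\|\le\sqrt{408}\,K\le21K$, and $T^{-1}F=\Delta\widetilde Z$ has the required smallest singular value. Every step is explicit and takes polynomial time.
\end{proof}

From now on the rows of $W$ and the columns of $X$ are permuted in the same way as the rows of $F$. This changes neither $\Sc$ nor the error. Algorithm~\ref{alg} summarizes the method.

\begin{algorithm}[ht]
\caption{Water-filling LoRA}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $X^\top X$, weights $W$ with $\|W\|_\infty\le1$, and $r,B,\theta,K$
\STATE Form $F$ by \eqref{eq:F}, and compute the row order and $T$ by Proposition~\ref{prop:design}
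\STATE Compute $U$ and $L=TU$ as in Lemma~\ref{lem:split}, and set $\delta=2/B$
\FOR{each column $w$ of $W$}
\REPEAT
\STATE Run \eqref{eq:feedback} with stochastic rounding and set $\rr=\delta U^\top\eta$
\UNTIL{$\|q\|_\infty\le B$, \ $\|L\rr\|\le\theta\sqrt r$ \ and \ $\|X(w-\delta q-L\rr)\|^2\le32\,\Phi(K)/B^2$}
\ENDFOR
\STATE \textbf{return} $L$ and the matrices $Q,R$ with columns $q,\rr$
\end{algorithmic}
\end{algorithm}

\subsection{Upper Bounds on Layer-wise Reconstruction Error}

\begin{theorem}[Water-filling Upper Bound]\label{thm:upper}
Let $X$ and $N'$ be arbitrary and let $\|W\|_\infty\le1$.
\begin{enumerate}
\item[(a)] For every $B\ge1$ there is $\delta Q+LR\in\Sc$, with $\delta$ and $L$ independent of $W$, such that
\[
\|X(W-\delta Q-LR)\|_F^2\le17000\,\frac{N'}{B^2}\,\Phi(\kappa/1000).
\]
\item[(b)] Let $B\ge4\sqrt{\ln(16N)}$ and $K=\min\{\kappa/42,\ B/(60\sqrt{\ln(16r)})\}$. After polynomial-time preprocessing of $X$, one can find in expected time $O(N^2N')$ a matrix $\delta Q+LR\in\Sc$ with
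\[
\|X(W-\delta Q-LR)\|_F^2\le32\,\frac{N'}{B^2}\,\Phi(K).
\]
For $K\ge1$ this is done by Algorithm~\ref{alg}.
\end{enumerate}
\end{theorem}

For (a) we replace stochastic rounding by the following form of the Koml\'os bound. The ordinary bound does not apply directly, since the values available to $\eta_j$ depend on earlier choices. The splitting argument of \cite{KL} tolerates this dependence, as we verify in Appendix~\ref{sec:proofs}.

\begin{lemma}\label{lem:komlos}
Let $T\in\R^{N\times N}$ be unit lower triangular, let $x\in\R^N$, and let $A\in\R^{D\times N}$ have columns of norm at most one. There is $q\in\Z^N$ with $\|AT^{-1}(x-q)\|_\infty\le13$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We treat one channel at a time. If each channel has $\|q\|_\infty\le B$ and $\|L\rr\|\le\theta\sqrt r$, then $\|LR\|_F\le\theta\sqrt{rN'}\le\rho\sqrt{NN'}$ and the output lies in $\Sc$.

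\emph{The case in which the argument of $\Phi$ is below one.} Use $\delta=1/B$, $T=I$, $F=V_{>r}$ and stochastic rounding. Then $\|q\|_\infty\le B$ always. By \eqref{eq:moments}, the expected squared error is at most $\Phi(1)/(4B^2)$, and $\E\|L\rr\|^2\le r/(4B^2)\le\theta^2r/4$. By Markov's inequality, with probability at least $1/2$ the squared error is at most $\Phi(1)/B^2$ and $\|L\rr\|\le\theta\sqrt r$. Repeating until this happens proves both parts in this case.

In the remaining cases we take $\delta=2/B$, with $F$ from \eqref{eq:F} and $T$ from Proposition~\ref{prop:design}. Thus $\|Z^\dagger\|\le\sqrt2$ and $\|L\|\le21K$. Since $q=w/\delta-T\eta$, the alphabet constraint holds once $\|T\eta\|_\infty\le B/2$.

\emph{Part (a).} Let $K=\kappa/1000\ge1$. Apply Lemma~\ref{lem:komlos} with $x=w/\delta$ and
\[
A=\frac1{\sqrt3}\begin{pmatrix}T/(21K)\\Z^\dagger/\sqrt2\\U^\top\end{pmatrix}.
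\]
Since $13\sqrt3<23$, the vector $\eta=T^{-1}(x-q)$ satisfies
\[
\|T\eta\|_\infty\le483K\le B/2,\qquad\|Z^\dagger\eta\|_\infty^2\le1014,\qquad\|U^\top\eta\|_\infty\le23 .
\]
Hence $\|L\rr\|\le966K\sqrt r/B\le\theta\sqrt r$. The columns of $XF$ are orthogonal, so Lemma~\ref{lem:split} gives
\[
\|X(w-\delta q-L\rr)\|^2\le\delta^2\|Z^\dagger\eta\|_\infty^2\|XF\|_F^2\le16224\,\Phi(K)/B^2 .
\]

\emph{Part (b).} We show that a trial of Algorithm~\ref{alg}, which costs $O(N^2)$, succeeds with probability at least $1/4$. By Lemma~\ref{lem:split} and \eqref{eq:moments},
\[
\E\|X(w-\delta q-L\rr)\|^2\le\frac{\delta^2}4\cdot2\cdot4\Phi(K)=\frac{8\Phi(K)}{B^2},\qquad
\E\|L\rr\|^2\le\frac{(21K)^2r}{B^2}\le\frac{\theta^2r}4 .
\]
So the second and third tests each fail with probability at most $1/4$.

For the first test, write $T\eta=FZ^\dagger\eta+LU^\top\eta$. The rows of $FZ^\dagger$ have norm at most $\sqrt2$. By \eqref{eq:moments}, $\|FZ^\dagger\eta\|_\infty\le\sqrt{\ln(16N)}\le B/4$ except with probability $1/8$. The squared row norms of $LU^\top$ are $(21K)^2\xi_j$, with $\xi_j\le1$ and $\sum\xi_j\le r$. For $a=\ln(16r)\ge1$ and $0<\xi\le1$ we have $e^{-a/\xi}\le\xi e^{-a}$. Therefore
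\[
\mathbb P\big(\|LU^\top\eta\|_\infty>15K\sqrt a\big)\le2\sum_{j:\,\xi_j>0}e^{-a/\xi_j}\le2re^{-a}=\tfrac18 .
\]
As $15K\sqrt a\le B/4$, the first test fails with probability at most $1/4$.
\end{proof}

The constants above are large. Lemma~\ref{lem:horn} alone yields part of the gain at no cost in the constant.

\begin{proposition}\label{prop:simple}
Let $K\ge1$, $\tau>0$ and an integer $0\le s\le r$ satisfy $\sigma_{s+1}\le K\tau$ and $\prod_{i>s}\max\{1,\sigma_i/\tau\}\le K^{r-s}$. There are a unit lower triangular $T$ with $\|T\|\le K$ and a factor $L\in\R^{N\times r}$ for which stochastic rounding on $\delta\Z$ gives
\[
\E\|X(W-\delta Q-LR)\|_F^2\le\frac{\delta^2N'}4\sum_{i>s}\min\{\sigma_i,\tau\}^2 .
\]
\end{proposition}

For $s=r$, $\tau=\sigma_{r+1}$ and $K=1$, the right side is that of \cite{ZS} with $\lambda=0$.

\begin{proof}
Let $f_i=1$ for $i\le s$ and $f_i=\min\{1,\tau/\sigma_i\}$ otherwise, and take the LQ factorization $F_0=V\diag(f_i)=\Psi\Omega$. The diagonal entries of $\Psi$ lie between its extreme singular values, hence in $[1/K,1]$, and their product is at least $K^{-(r-s)}$. Apply Lemma~\ref{lem:horn} to their reciprocals and set $T=\Psi\Theta$. Then $T^{-1}F_0=\Theta^{-1}\Omega$ is an isometry on a subspace of codimension at most $r-s$. In that subspace choose $N-r$ orthonormal vectors whose first $s$ coordinates vanish, and collect them in $P$. For $F=F_0P$ we have $\|Z^\dagger\|=1$ and $\|XF\|_F^2\le\sum_{i>s}\sigma_i^2f_i^2$. Lemma~\ref{lem:split} and \eqref{eq:moments} give the claim.
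\end{proof}

\subsection{Optimality of Water-filling LoRA}\label{sec:optimal}

Theorems~\ref{thm:lower}(a) and~\ref{thm:upper}(a) together give \eqref{eq:main}. In the following form, the only loss is a constant number of bits per weight.

\begin{theorem}[Minimax Reconstruction Error]\label{thm:main}
For real $\beta>0$ put $\mathcal E(\beta)=N'\beta^{-2}\Phi(\theta\beta)$. If $\theta B\ge1$ and $N'\ge(r+1)\log_2(4B)$, then for every spectrum $\sigma$ with $\sigma_{r+1}>0$,
\[
\mathcal E(10^{10}B)\le\D^\star(\sigma)\le\mathcal E(10^{-3}B).
\]
\end{theorem}

We keep these hypotheses for the rest of the section. When the water level reaches the bottom of the spectrum, the singular vectors no longer matter.

\begin{corollary}\label{cor:every}
Let $r\le N/2$, $K_0=\max\{1,\kappa/1000\}$ and $g=(\prod_{i>r}\sigma_i)^{1/(N-r)}$. If $\tau(K_0)\le a\sigma_N$ for some $a\ge1$, then every $X$ with spectrum $\sigma$ satisfies
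\[
\D(X)\asymp\frac{NN'}{B^2}\,g^2\,\kappa^{-2r/(N-r)},
\]
with constants depending only on $a$. The hypothesis holds if $\sigma_{r+1}\le a\sigma_N$. It also holds, with $a=1$, if $\sigma_N>0$ and $\prod_{i>r}(\sigma_i/\sigma_N)\le K_0^r$.
\end{corollary}

\begin{proof}
Put $\omega=r/(N-r)\le1$. By \eqref{eq:Phi}, $\tau(K)\ge gK^{-\omega}$ for all $K\ge1$. Thus $\tau(C_1\kappa)$ and $\sigma_N\ge\tau(K_0)/a$ are both at least a constant times $g\kappa^{-\omega}$, and Theorem~\ref{thm:lower}(b) gives the lower bound. The hypothesis implies $\max\{1,\sigma_i/\tau(K_0)\}\le a\sigma_i/\tau(K_0)$, so $\tau(K_0)\le agK_0^{-\omega}$. Now use $\Phi(K_0)\le N\tau(K_0)^2$ in Theorem~\ref{thm:upper}(a). The last two assertions follow from \eqref{eq:Phi}.
\end{proof}

In the flat-tail setting of \cite{ZS}, this identifies the power of $B$ left open there for $\rho\asymp1$. To see the size of the gain more generally, take $\rho\ge\sqrt{r/N}$, so that $\kappa=B$.

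\paragraph{A plateau.} Let $\sigma_1=\dots=\sigma_k=1$ with $k\ge2r$, and let the other singular values vanish. Then $\Phi(K)=(k-r)K^{-2r/(k-r)}$ for $K\ge1$, so
\[
\D^\star(\sigma)\asymp N'k\,B^{-2k/(k-r)}
\]
with absolute constants. For $k=2r$ the error scales as $B^{-4}$. The upper bound of \cite{ZS} scales as $B^{-2}$, and the squared lower bound of \cite{SZZ} has alphabet exponent at least $2N/r$.

\paragraph{A power law.} Let $\sigma_i=i^{-\alpha}$ with $\alpha>1/2$, and let $N\ge C_\alpha r\log(2B)$ for a large constant $C_\alpha$. Write $\tau(K)=x^{-\alpha}$, so $x\ge r+1$. For $x\le N$, equation \eqref{eq:Phi} reads $\alpha\sum_{r<i\le x}\ln(x/i)=r\ln K$, and the sum lies between $(x/2-r-1)\ln2$ and $x$. For $1\le K\le C_1B$ this gives $x\asymp_\alpha r\log(2K)$ and $\Phi(K)\asymp_\alpha x^{1-2\alpha}$. Hence
\[
\D^\star(\sigma)\asymp_\alpha\frac{N'}{B^2}\big(r\log(2B)\big)^{1-2\alpha}.
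\]
The tail bound is of order $N'B^{-2}r^{1-2\alpha}$. It needs rank of order $r\log(2B)$ to guarantee the same error.

\begin{remark}[The left factor has to change]
A finer analysis of $L=V_r$ could not give these rates. Let $V=I$, so that $V_rR$ vanishes below row $r$. Let each row of $W$ have $\lfloor N'/2\rfloor$ entries of modulus one, with the others of modulus $1/(4B)$. If $\delta\le1/(2B)$, the large entries are at distance at least $1/2$ from the grid. Otherwise the small entries are at distance $1/(4B)$ from it. So for all admissible $\delta,Q$ and all $R$,
\[
\|X(W-\delta Q-V_rR)\|_F^2\ge\frac{\lfloor N'/2\rfloor}{16B^2}\,\|X-X_r\|_F^2 .
\]
\end{remark}

\section{Conclusions and Future Work}

A correction of rank $r$ removes $r$ singular directions and also frees about $r\log_2\kappa$ bits per channel for the others. Up to a constant number of bits per weight, these two effects account for the best guarantee that can be given in terms of the spectrum.

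Several questions remain. Our constants are far too large to predict behavior at two to four bits, and we have not tested the method on trained networks. We do not have a polynomial-time version of Lemma~\ref{lem:komlos}, which would remove the logarithms from Theorem~\ref{thm:upper}(b). When $N'$ is much smaller than $r\log B$, our upper bounds still hold, but a left factor adapted to $W$ may do better. Finally, outside Corollary~\ref{cor:every} we have not determined how $\D(X)$ depends on the singular vectors.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:tube}}
\begin{proof}
We use Milnor's theorem \cite{Milnor}: the common zero set in $\R^p$ of any number of polynomials of degree at most two has at most $2\cdot3^{p-1}$ connected components. All sets below are semialgebraic, hence measurable. For an entry $a=(i,j)$ write $\epsilon_a=\epsilon_i$, and put $\Pi=\prod_a[-\epsilon_a,\epsilon_a]$.

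\emph{Reduction to boxes.} If $\|x\|\le\sqrt d$, truncating its coordinates toward zero gives $z\in\Z^d$ with $\|z\|_1\le d$. There are at most $2^d\sum_{z\in\Z^d}2^{-\|z\|_1}=6^d$ such vectors. So $\mathbb B$ is covered by $6^d$ translates of $[-1,1]^d$, and $\{\|E\|_\epsilon^2\le d\}$ is covered by $6^d$ translates of $\Pi$. Since $36\cdot54<2000$, it suffices to show that every translate $\mathcal V'$ of $\mathcal V$ satisfies
\begin{equation}\label{eq:box}
\Vol\{x\in[-1,1]^d:(x+\Pi)\cap\mathcal V'\ne\emptyset\}\le54^d\prod_{i=r+1}^t\epsilon_i^{\,N'-r-1}.
\end{equation}

\emph{Slicing.} A set $J$ of entries and signs $s\in\{\pm1\}^J$ determine the face of $x+\Pi$ on which $y_a=x_a+s_a\epsilon_a$ for $a\in J$. Let $G_{J,s}$ be the set of $x\in[-1,1]^d$ for which this face meets $\mathcal V'$ and its relative boundary does not. By taking a minimal face that meets $\mathcal V'$, we see that the $3^d$ sets $G_{J,s}$ cover the set in \eqref{eq:box}.

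Fix $J$, $s$ and $x_J$, and consider the slice $\{y\in\mathcal V':y_a=x_a+s_a\epsilon_a,\ a\in J\}$. Writing $\Lambda=LR$, the slice is a continuous image of a zero set of polynomials of degree at most two in the $1+r(t+N')\le2d$ variables $(\delta,L,R)$. It thus has at most $9^d$ components. Choose a point in each. If $x\in G_{J,s}$, the part of the slice in the face is nonempty, and both open and closed in the slice. It therefore contains a chosen point $y$, and $|x_a-y_a|\le\epsilon_a$ for $a\notin J$. Fubini's theorem gives
\[
\Vol(G_{J,s})\le2^{|J|}\,9^d\prod_{a\notin J}2\epsilon_a=18^d\prod_{a\notin J}\epsilon_a .
\]

\emph{Counting dimensions.} Suppose $\Vol(G_{J,s})>0$. Then the projection of $\mathcal V'$ to the coordinates in $J$, or in any subset of $J$, has positive measure. For $r<u\le t$, the projection of $\mathcal V'$ to the first $u$ rows has dimension at most $1+r(u+N'-r)$. So $J$ has at most that many entries in those rows, and its complement has at least
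\[
(u-r)(N'-r)-1\ge(u-r)(N'-r-1)
\]
there. List the complement by increasing row, in groups of $N'-r-1$. For $1\le j\le t-r$, the $j$-th group is complete and lies in the first $r+j$ rows. As the $\epsilon_i$ are nondecreasing and at most one, $\prod_{a\notin J}\epsilon_a\le\prod_{i=r+1}^t\epsilon_i^{N'-r-1}$. Summing over $(J,s)$ proves \eqref{eq:box}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:horn}}
\begin{proof}
We build $\Theta$ one row at a time, keeping all singular values in $[1,K]$ and all but at most one in $\{1,K\}$. Start with $(d_1)$. Given $\Theta$, let $\gamma$ be the exceptional singular value, or any singular value if there is none, and let $v$ be its right singular vector. Append a zero column and then the row $(xv^\top,d)$, where $d$ is the next diagonal entry. This keeps the other singular values and replaces $\gamma$ by the two singular values of
\[
\begin{pmatrix}\gamma&0\\x&d\end{pmatrix}.
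\]
Their product is $\gamma d$ and their squares sum to $\gamma^2+d^2+x^2$. So the larger takes every value in $[\max\{\gamma,d\},\infty)$ as $x$ varies. Choose it to be $\min\{K,\gamma d\}$. The smaller is then $\max\{1,\gamma d/K\}$. Both lie in $[1,K]$ and one lies in $\{1,K\}$, as required.

If the final matrix had $s+1$ singular values above one, at least $s$ of them would equal $K$. Then $\prod d_j=\det\Theta>K^s$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gmd}}
\begin{proof}
We use induction on $r$. If $\sigma_{\min}(\Gamma)\ge2$, which is always so for $r=1$, then $\sigma_{\min}(A+\Gamma)\ge1$ and $O=I$ works.

Otherwise $\sigma_{\min}(\Gamma)<2<\|\Gamma\|$, so some unit vector $u$ in the span of two extreme left singular vectors has $\|\Gamma^\top u\|=2$. Let $a^\top$ be the first row of $A$, and choose the sign of $u$ so that $a^\top\Gamma^{-1}u\ge0$. The vector $y=a+\Gamma^\top u$ satisfies $1\le\|y\|\le3$ and $y^\top\Gamma^{-1}u\ge1$.

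Let the columns of $U'$ and $P$ be orthonormal bases of $u^\perp$ and $y^\perp$, and put $\Gamma'=U'^\top\Gamma P$. The cofactor formula for the $(1,1)$ entry of the inverse of $[u\ U']^\top\Gamma\,[y/\|y\|\ \ P]$ gives
\[
|\det\Gamma'|=|\det\Gamma|\,\frac{y^\top\Gamma^{-1}u}{\|y\|}\ge3^{r-1}.
\]
Let $A'$ be $AP$ without its first row. The induction hypothesis for $(A',\Gamma')$ gives an orthogonal $O'$. Set
\[
O=\begin{pmatrix}u^\top\\O'U'^\top\end{pmatrix}.
\]
The first row of $A+O\Gamma$ is $y^\top$. The other rows, projected onto $y^\perp$, form $A'+O'\Gamma'$. Hence all pivots are at least one.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:komlos}}
\begin{proof}
The splitting operation and the induction are those of \cite{KL}. We use densities, and we select each coefficient from a coset of $\Z$ instead of from $\{\pm1\}$.

Let $v_1,\dots,v_N$ be the columns of $A$. Call $(\eta_1,\dots,\eta_n)$ \emph{admissible} if $x_j-\sum_{i\le j}T_{ji}\eta_i\in\Z$ for all $j\le n$. Since $T_{nn}=1$, the values of $\eta_n$ that extend an admissible sequence of length $n-1$ form a coset of $\Z$. We prove the following by induction on $n$, for all $\ell\ge0$ at once. Translations act on the factor $\R^D$.

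\emph{Claim.} Let $p$ be a probability density on $\R^D\times\{0,1\}^\ell$ with mean $\mu$, such that $S=\{p>0\}$ is bounded. If $\|p(\cdot+4v_j)-p\|_1\le1$ for $j\le n$, then $\mu+\sum_{j\le n}\eta_jv_j\in\operatorname{conv}S$ for some admissible sequence.

For $n=0$, this is the fact that in finite dimension a mean lies in the convex hull of any set of full measure. For $n\ge1$, put $p_\pm=p(\cdot\pm2v_n)$ and define a density with one more binary coordinate by
\[
p'(y,0)=\tfrac12\max\{p_+(y),p_-(y)\},\qquad p'(y,1)=\tfrac12\min\{p_+(y),p_-(y)\}.
\]
Its mean is $(\mu,\beta)$, with $\beta=\frac12(1-\frac12\|p_+-p_-\|_1)\ge\frac14$. Sorting a pair of numbers is a contraction in $\ell_1$, so $\|p'(\cdot+4v_j)-p'\|_1\le1$ for $j<n$. By induction there are an admissible $(\eta_1,\dots,\eta_{n-1})$ and a finite convex combination
\[
\Big(\mu+\sum_{j<n}\eta_jv_j,\ \beta\Big)=\sum_i\lambda_i(y_i,b_i),\qquad p'(y_i,b_i)>0 .
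\]
If $b_i=0$, at least one of $y_i\pm2v_n$ lies in $S$, and we replace $y_i$ by such a point. If $b_i=1$, both lie in $S$, so we may replace $y_i$ by $y_i+uv_n\in\operatorname{conv}S$ for any $|u|\le2$. The points with $b_i=1$ have total weight $\beta$. Hence $\mu+\sum_{j<n}\eta_jv_j+\eta_nv_n\in\operatorname{conv}S$ for all $\eta_n$ in a closed interval of length $4\beta\ge1$. This interval meets every coset of $\Z$, which proves the claim.

Now take $p=\phi^2$, where $\phi(y)=\prod_{i=1}^D13^{-1/2}\cos(\pi y_i/26)$ on $[-13,13]^D$ and $\phi=0$ elsewhere. Then $\phi$ is Lipschitz, $\|\phi\|_2=1$, and $\|\partial_v\phi\|_2=\pi\|v\|/26$ because the mixed terms integrate to zero. By the Cauchy--Schwarz inequality,
\[
\|p(\cdot+4v_j)-p\|_1\le2\|\phi(\cdot+4v_j)-\phi\|_2\le8\pi/26<1 .
\]
The mean of $p$ is zero, so the claim gives an admissible $\eta\in\R^N$ with $A\eta\in[-13,13]^D$. Take $q=x-T\eta$.
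\end{proof}

\end{document}
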